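# Approximating Nonnegative Matrix Products Without Random Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cohen and Lewis showed that a product of nonnegative matrices can be estimated by drawing s random walks from each of its n rows. We give a deterministic algorithm that attains their bound on the total squared error, for every nonnegative input. It takes nearly linear time in the input plus Õ(n s^{7/6}), for any fixed number of factors. In particular, a product of nonnegative n × n matrices can be approximated to any constant relative error in the entrywise ℓ₁ norm in Õ(n^{13/6}) time. The algorithm is combinatorial, and this bound is below the best one known for exact multiplication. For the matrix AAᵀ of all similarities between nonnegative vectors, we obtain constant relative Frobenius error in deterministic Õ(n²) time. One consequence is a deterministic Õ(n²) time approximation scheme for the number of 4-cycles in a graph.

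## 1. Introduction

We give a deterministic algorithm that estimates a product of k ≥ 2 nonnegative matrices. It meets the bound on total squared error that random sampling meets in expectation. The work that replaces s samples is about s^{7/6} in general, and about s in two important special cases. The algorithm does not use fast matrix multiplication, and its general bound assumes nothing about the density or the weights of the input.

Our starting point is the sampling algorithm of Cohen and Lewis [9]. They view the factors as a layered graph and estimate a row of the product from the endpoints of random walks. The error of their method is measured against the *product*, whereas sketching methods measure it against the factors, which can be polynomially larger. Apers, Cornelissen and Wang [2] recently showed that a refinement of the method is faster than the standard sketching algorithms when fast multiplication is excluded.

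In Õ(n²) time, sampling approximates an n × n nonnegative product to within a small fraction of its total weight. To our knowledge, no published deterministic algorithm does this faster than exact multiplication. We show that most of the advantage of sampling can be had without randomness.

**Estimating nonnegative products.** Let A₁, …, A_k be nonnegative matrices with all dimensions at most n and with N nonzero entries in total. Let P = A₁⋯A_k have row sums r_u, column sums c_v and total weight M. Zero rows and columns are ignored. We write ‖X‖ for the spectral norm, ‖X‖_F for the Frobenius norm, and |X| for the number of nonzeros of X. Arithmetic operations, comparisons, floors and roots have unit cost. The notation Õ hides powers of log n, log k, log s and log(1/ε).

With s samples per row, the Cohen–Lewis estimate P̂_uv is r_u/s times a binomial variable with parameters s and P_uv/r_u. Hence

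$$\mathbb E\sum_{u,v}\frac{(\hat P_{uv}-P_{uv})^2}{r_uc_v}=\frac1s\sum_{u,v}\frac{P_{uv}}{c_v}\Big(1-\frac{P_{uv}}{r_u}\Big)\le\frac ns .$$

Our main result attains this bound with certainty.

**Theorem 1** *For any s ≥ 1, a deterministic algorithm running in time Õ(N + k^{10/3} n s^{7/6}) produces a nonnegative matrix P̂ that satisfies our choice of*

$$\sum_{u,v}\frac{(\hat P_{uv}-P_{uv})^2}{r_uc_v}\le\frac ns \tag{1}$$

*or*

$$\|\hat P-P\|_F^2\le\frac ns\,\|P\|^2 . \tag{2}$$

By the Cauchy–Schwarz inequality, (1) implies Σ|P̂_uv − P_uv| ≤ M√(n/s). So for fixed k, the total absolute error can be made at most εM in time Õ(n^{13/6} ε^{−7/3}). The best announced bound on the exponent of exact multiplication is 9/4 [17].

Small values of s serve to find large entries. Suppose that P is doubly stochastic, so that at most n/p entries exceed a threshold p. With s = p⁻¹ε⁻³, at most εn/p entries are estimated with error above εp.

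**All similarities.** The experiments in [9] concern the matrix of dot products between all pairs of documents. For products of this form we remove the overhead. Here ‖X‖_p is the Schatten norm, that is, the ℓ_p norm of the singular values of X.

**Theorem 2** *For any 0 < ε < 1, a deterministic algorithm running in time Õ(k⁵n²ε⁻⁴) produces nonnegative matrices P̂ and Ŝ such that*

$$\|\hat P-P\|_4\le\epsilon\|P\|\qquad\text{and}\qquad\|\hat S-PP^T\|_F\le\epsilon\|PP^T\|_F .$$

The overhead also disappears, for every s, when the product consists of two random walk steps on regular graphs of the same degree (Proposition 2.7).

These guarantees concern the error summed over all entries. Sampling also controls every large entry at once with high probability, and we do not derandomize that stronger statement.

**Relation to earlier deterministic methods.** Kutzkov [12] estimates each entry of a nonnegative product to within M/b in time Õ(n² + nb). For entries near the mean this is cubic time. For two doubly stochastic factors one can also discard the entries below 1/s and multiply the rest. This gives (1) up to a constant in time O(N + ns²). Theorem 1 lowers the exponent of s from 2 to 7/6.

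The deterministic sketches of Liberty [14] and of Mroueh et al. [16] have error proportional to ‖A‖_F‖B‖_F. For random walk matrices of degree D this quantity is n/D, whereas (1) with s = n asks for constant Frobenius error.

Other deterministic methods control the spectral norm or cut norm of the error. They include derandomized squaring [19], universal sparsifiers [6], weak regularity algorithms [10], and the spectral sparsifiers of Li and Vaughn [13]. Constant spectral error says little about entries. A sparse expander is spectrally close to the complete graph, yet the two disagree almost everywhere.

Our construction uses several known ideas:

- We round one binary digit at a time, as in discrepancy theory [15], and work on small pieces to save time [8].
- We halve a graph by signing its edges [7]. Li and Vaughn [13] also group the edges into matchings for deterministic sparsification.
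- Greedy choice in a smooth norm is a standard device; see [11] for a recent use in matrix sparsification.
- We omit products of two fine corrections, as in Smolyak's quadrature [20].

The new step is the bound on the omitted products. We show that five moments of the singular values of the separate factors suffice for it. We also show how to force these moments to be small at a cost close to that of the samples.

Section 2 presents and analyses the algorithm for substochastic matrices. Section 3 extends it to all nonnegative products and proves the two theorems. Section 4 treats real-valued matrices and cycle counting. Section 5 discusses what remains open.

## 2. The signing method for substochastic products

We call a nonnegative matrix *substochastic* if all its row sums and all its column sums are at most 1. In this section A and B are substochastic n × n matrices. We use the following standard facts (see [4]).

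- (Schur test.) If X ≥ 0, and positive vectors w, w′ satisfy Xw′ ≤ w and Xᵀw ≤ w′, then ‖X‖ ≤ 1.
- ‖XY‖_p ≤ ‖X‖‖Y‖_p and ‖XY‖_F ≤ ‖X‖₄‖Y‖₄.
- ‖XY‖_F² ≤ Σ e_i²f_i², where e_i and f_i are the singular values of X and Y in decreasing order.

We also need two inequalities for p ≥ 2. The first is due to Ball, Carlen and Lieb [3]. Applied to diagonal matrices, it covers ℓ_p norms of vectors too:

$$\tfrac12\big(\|X+Y\|_p^2+\|X-Y\|_p^2\big)\le\|X\|_p^2+(p-1)\|Y\|_p^2 . \tag{3}$$

The second is due to Bhatia and Kittaneh [5]. If the rows of X are partitioned into classes I and the columns into classes J, then

$$\|X\|_p^2\le\sum_{I,J}\|X_{IJ}\|_p^2 . \tag{4}$$

To see this, apply the triangle inequality for ‖·‖_{p/2} to XᵀX = Σ_I X_IᵀX_I, and then repeat the argument for the columns.

### 2.1. The algorithm

The parameters are a power of two s = 2^h, a *budget* t ≥ s for the work per row, and a constant integer K ≥ 2. Let L = ⌈log₂(16nt)⌉.

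**Signed binary expansion.** Let G_h = ⌊sA⌋, rounded entrywise. For ℓ = h, …, 1 we choose a matrix Z_ℓ that is ±1 where G_ℓ is odd and 0 where it is even. We then set

$$G_{\ell-1}=(G_\ell-Z_\ell)/2 .$$

Each G_ℓ is a nonnegative integer matrix. With E₀ = G₀ and E_ℓ = Z_ℓ/2^ℓ we have

$$G_\ell/2^\ell=E_0+E_1+\dots+E_\ell . \tag{5}$$

We want signs that make the Schatten norms of Z_ℓ small. Evaluating those norms would exceed the budget, so we minimize the upper bound (4) instead.

**Algorithm 2.1 [Choose the signs at level ℓ]**

Let D = 2^ℓ, and let H be the bipartite graph whose edges are the odd entries of G_ℓ.

1. **Label.** Give each row a label in {0,1}^ℓ, so that the neighbors of each column are spread evenly over the labels. Label the columns in the same way. Subsection 2.3 gives the details.

2. **Form matchings.** Group the edges of H by the exclusive-or of the labels of their endpoints. Edge-color each group greedily. Let Q₁, …, Q_R be the resulting nonempty matchings, viewed as 0/1 matrices.

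3. **Form blocks.** For j = 2, …, K, let m_j ≥ 1 be the least power of two with D^j/m_j^{j−1} ≤ t. Since D ≤ t, we have m_j ≤ D. Partition the rows and the columns by the first log₂ m_j bits of their labels. With respect to this partition define

$$\phi_j(Z)=\frac{\sum_{I,J}\|Z_{IJ}\|_{2j}^2}{m_j^{1-1/j}\,n^{1/j}} .$$

   Let φ₁(Z) be 1/L times the squared ℓ_L norm of the vector of the 2n row and column sums of Z. Let Φ = φ₁ + ⋯ + φ_K.

4. **Sign.** Start with Z = 0. For i = 1, …, R, replace Z by whichever of Z + Q_i and Z − Q_i has the smaller value of Φ. Return Z_ℓ = Z.

**Multiplying.** Let s be a power of 64, and take t = s^{7/6} and K = 5. Compute the expansions E₀, …, E_h of A and F₀, …, F_h of B. Using ordinary sparse multiplication, return

$$\hat C=\sum_{a,b\,:\;2^{a+b}\le t}E_aF_b . \tag{6}$$

### 2.2. Example

With s = 4, one signed binary expansion is

$$\begin{pmatrix}3/4&1/4\\1/4&3/4\end{pmatrix}=\begin{pmatrix}0&1\\1&0\end{pmatrix}+\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}+\frac14\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

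In a large matrix, E_a has up to about 2^a nonzeros per row, so E_aF_b costs about 2^{a+b} operations per row. If s = 2¹², then a + b ranges up to 24, and (6) keeps the terms with a + b ≤ 14. The expensive terms are never examined. Their smallness must therefore follow from properties of E_a and F_b separately.

### 2.3. Correctness and running time

**Splitting sets evenly.** Step 1 uses the method of conditional expectations [18]. Given a family of nonempty sets S, let γ_S = min{1/2, √(L/|S|)}. We assign signs σ_v = ±1 to the elements one at a time and maintain

$$\Psi=\sum_S\Big(\prod_{v\in S\text{ signed}}(1+\gamma_S\sigma_v)+\prod_{v\in S\text{ signed}}(1-\gamma_S\sigma_v)\Big).$$

The average of Ψ over the two choices of the next sign equals its current value. So we can keep Ψ from increasing, in time linear in the total size of the sets.

Suppose that Ψ ≤ e^L at the end. Then |Σ_{v∈S} σ_v| ≤ 2√(|S|L) for every S. This is trivial if |S| ≤ 4L. Otherwise it follows from ln(1+y) ≥ y − y², which holds for |y| ≤ 1/2. Each of the two parts S′ of S therefore satisfies √|S′| ≤ √(|S|/2) + √(L/2). Summing a geometric series, we conclude that

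$$\text{after } i \text{ such splits, every part of } S \text{ has size } O(|S|/2^i+L). \tag{7}$$

In Step 1 we choose the ℓ bits of the row labels in turn. For each bit, the sets are the neighborhoods of the columns, subdivided by the earlier bits. There are at most nD sets, so Ψ ≤ 2nD ≤ e^L, and (7) applies.

**Proposition 2.2** *The expansion of A is computed from ⌊sA⌋ in time Õ(nt). All row and column sums of G_ℓ are O(2^ℓ L). There is λ = O(L) such that for all ℓ ≥ 1 and 2 ≤ j ≤ K,*

$$\|E_\ell\|_F^2\le\lambda n\,2^{-\ell},\qquad\|E_\ell\|_{2j}^{2j}\le\lambda^jn\Big(2^{-j\ell}+\frac1t\Big). \tag{8}$$

**Proof:** Fix ℓ ≥ 1. Let d be the largest row or column sum of G_ℓ, and let ρ = d/D + L. By (7), each vertex of H has O(ρ) neighbors with any given label. Each group in Step 2 thus has maximum degree O(ρ), and R = O(ρD).

*The potential.* Consider a matching Q = Q_i and some j ≥ 2. On the edges of Q, the label of the row determines that of the column, bit by bit. So Q meets at most m_j blocks. A block that contains e edges of Q has e singular values equal to 1, and it contributes e^{1/j} to the numerator of φ_j. Since Q has at most n edges, concavity gives φ_j(Q) ≤ 1. Also φ₁(Q) ≤ (2n)^{2/L}/L ≤ 4/L.

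Apply (3) to each term of Φ. Each iteration of Step 4 then increases Φ by at most 4 + Σ_{j=2}^K (2j−1) = O(1). Therefore

$$\Phi(Z_\ell)=O(\rho D). \tag{9}$$

*Row and column sums.* By (9), the row and column sums of Z_ℓ are O(√(ρDL)) in absolute value. Those of G_{ℓ−1} are therefore at most d/2 + O(√(ρDL)). The value ρ′ at the next level satisfies ρ′ ≤ ρ + O(√(ρL/D)), and hence

$$\sqrt{\rho'}\le\sqrt\rho+O\big(\sqrt{L/D}\big).$$

At level h we have ρ ≤ 1 + L. Summing over D = 2^h, …, 2 shows that ρ = O(L) at every level. This proves the claim on the sums. It also proves the first bound in (8), because Z_ℓ has O(nDL) nonzeros.

*Moments.* By (4) and (9), ‖Z_ℓ‖²_{2j} ≤ O(LD)·m_j^{1−1/j} n^{1/j}. Hence

$$\|E_\ell\|_{2j}^{2j}\le O(L)^j\;n\;m_j^{j-1}/D^j .$$

Either m_j = 1, or the minimality of m_j gives m_j^{j−1}/D^j < 2^{j−1}/t. In both cases (8) follows.

*Running time.* Steps 1 and 2 take Õ(nD) time, as does the maintenance of φ₁. For each j ≥ 2 and each nonempty block, we store the nonzero entries of the alternating product

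$$W_{IJ}=Z_{IJ}Z_{IJ}^TZ_{IJ}\cdots\qquad(j\text{ factors})$$

in a search tree, together with their sum of squares. This determines φ_j, since ‖Z_IJ‖²_{2j} = ‖W_IJ‖_F^{2/j}.

An entry of W_IJ is a signed count of walks of length j inside the block. A class consists of D/m_j labels, so degrees inside a block are O(LD/m_j). Adding ±Q_i creates only walks that use an edge of Q_i. We enumerate these by the position of their first such edge, in time |Q_i|·O(LD/m_j)^{j−1}. We update the stored values for each of the two signs and keep the better result. The total over all i is Õ(nD·(D/m_j)^{j−1}) = Õ(nt). There are h ≤ L levels. ∎

### 2.4. Accuracy of the estimates

**Bounds on Frobenius error.** For a dense correction F, the higher moments in (8) are dominated by the term 1/t and carry little information. The next inequality uses higher moments of the sparser factor only.

**Proposition 2.3** *For real matrices E, F and any integer j ≥ 2,*

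$$\|EF\|_F^{2j}\le\|E\|_{2j}^{2j}\;\|F\|_F^{2(j-2)}\;\|F\|_4^4 .$$

**Proof:** In terms of singular values,

$$\|EF\|_F^2\le\sum_ie_i^2f_i^2=\sum_i(e_i^{2j})^{1/j}(f_i^2)^{(j-2)/j}(f_i^4)^{1/j}.$$

Apply Hölder's inequality. ∎

**Proposition 2.4** *The matrix Ĉ of (6) is computed from ⌊sA⌋ and ⌊sB⌋ in time Õ(ns^{7/6}), and ‖Ĉ − AB‖_F = O(L³)·√(n/s).*

**Proof:** By Proposition 2.2, a retained term costs Õ(n2^{a+b}) = Õ(nt). There are O(L²) terms, which gives the time bound.

Write ν = n/s and x = s^{1/6}, so that t = sx. Let Ā = ⌊sA⌋/s and B̄ = ⌊sB⌋/s. The matrix A − Ā is substochastic with entries below 1/s, so ‖A − Ā‖_F² ≤ ν. The same holds for B − B̄. Since ‖Ā‖ ≤ 1 and ‖B‖ ≤ 1, we get ‖AB − ĀB̄‖_F ≤ 2√ν.

By (5), ĀB̄ − Ĉ is the sum of the terms E_aF_b with 2^{a+b} > t. Such terms have a, b ≥ 1, so there are at most L² of them. It suffices to prove that each has Frobenius norm at most 2λ√ν.

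Transposing if necessary, assume a ≤ b. Put κ = s/2^b ≥ 1. Then 2^a > κx and 2^{2b} > t. From (8),

$$\|F_b\|_F^2\le\lambda\nu\kappa,\qquad\|F_b\|_4^4\le\frac{2\lambda^2\nu}{x},\qquad\|E_a\|_{2j}^{2j}\le\lambda^j\nu\Big(\frac{x^6}{(\kappa x)^j}+\frac1x\Big).$$

Proposition 2.3 now gives, for each j ∈ {2, 3, 4, 5},

$$\|E_aF_b\|_F^{2j}\le2\lambda^{2j}\nu^j\Big(\frac{x^{5-j}}{\kappa^2}+\frac{\kappa^{j-2}}{x^2}\Big). \tag{10}$$

Choose j as follows.

| Range of κ | j | The two fractions in (10) |
|---|---|---|
| 1 ≤ κ ≤ x^{1/2} | 5 | 1/κ² and κ³/x² |
| x^{1/2} ≤ κ ≤ x | 4 | x/κ² and κ²/x² |
| x ≤ κ ≤ x^{3/2} | 3 | x²/κ² and κ/x² |
| x^{3/2} ≤ κ | 2 | x³/κ² and 1/x² |

In every case both fractions are at most 1. Thus ‖E_aF_b‖_F ≤ 4^{1/(2j)}λ√ν ≤ 2λ√ν. ∎

Increasing s by a polylogarithmic factor absorbs the term O(L³).

**Corollary 2.5** *For any s ≥ 1, in time Õ(|A| + |B| + ns^{7/6}) we can compute Ĉ with ‖Ĉ − AB‖_F² ≤ n/s.*

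**Bounds on Schatten error.** A prefix of the expansion is a sparse approximation of A itself.

**Proposition 2.6** *Fix an integer j ≥ 2. For any 0 < δ ≤ 1, in time Õ(n²δ^{−2j}) we can compute a nonnegative matrix A′ with ‖A − A′‖_{2j} ≤ δ and with Õ(n^{1/j}δ⁻²) nonzeros in each row and column.*

**Proof:** Take K = j and t = s = 2^{jg} for an integer g, and let A′ = G_g/2^g. It has O(Ls^{1/j}) nonzeros in each row and column.

The matrix A − Ā has spectral norm at most 1, so ‖A − Ā‖_{2j}^{2j} ≤ ‖A − Ā‖_F² ≤ n/s. For ℓ > g, (8) gives ‖E_ℓ‖_{2j}^{2j} ≤ 2λ^j n/s. By (5),

$$\|A-A'\|_{2j}=O(L^{3/2})\,(n/s)^{1/(2j)}.$$

This is at most δ for a suitable s = Õ(nδ^{−2j}). ∎

### 2.5. An alternative approach for regular graphs

When the factors are unweighted and have a common degree bound, it is cheaper to discard middle indices than to round entries.

**Proposition 2.7** *Let G and G′ be n × n matrices over {0,1} with row and column sums at most D ≤ n. For any s ≥ 1, in deterministic time Õ(nD + ns) we can compute Ĉ with ‖Ĉ − GG′/D²‖_F² ≤ n/s.*

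**Proof:** As before, we may lose a polylogarithmic factor in the error. Define L with t = s. If s ≤ D, return 0, since ‖GG′/D²‖_F² ≤ ‖G/D‖_F² ≤ n/D.

Otherwise, let T_v be the outer product of column v of G and row v of G′, so that ‖T_v‖_F ≤ D. We maintain a set W of middle indices, a number q, and the estimate Σ_{v∈W} T_v/(qD²). Initially W contains all indices and q = 1. While qD² > s, we perform a round that halves W and q. Throughout, qn ≥ qD ≥ 1/2.

Each round splits 2n+1 sets evenly, in the sense of (7). They are W and its intersections with the neighborhoods of the rows of G and of the columns of G′. Hence |W| = O(qn + L) = O(Lqn), and the intersections have size O(qD + L).

To perform a round, let m be the least power of two with m ≥ qD²/s. By (7), we can partition W into m classes so that each neighborhood meets each class in O(s/D + L) indices. Now sign the indices of W one at a time. Let Y_I be the sum of σ_vT_v over the signed indices in class I. Let Ψ be the potential of the 2n+1 sets, and let Ψ₀ be its initial value. Choose each sign so as not to increase

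$$\frac{\sum_I\|Y_I\|_F^2-D^2\cdot(\text{number of signed indices})}{D^2|W|}+\frac{\Psi}{\Psi_0}.$$

This is possible because the average over the two signs does not increase.

The choice for v requires the inner products ⟨T_v, T_w⟩ for w in the class of v. Each is the number of rows common to v and w times the number of columns common to them. All of these are found by scanning O(D(s/D + L)) = Õ(s) paths of length two.

The displayed quantity starts at 1, and its first term is at least −1. So at the end Ψ ≤ 2Ψ₀ ≤ e^L and Σ‖Y_I‖_F² ≤ 2D²|W|. We keep the indices with positive sign and halve q. The estimate changes, in Frobenius norm, by

$$\frac{\|\sum_IY_I\|_F}{qD^2}\le\frac{\sqrt{2mD^2|W|}}{qD^2}=O\big(\sqrt{Ln/s}\big).$$

There are O(L) rounds, each taking Õ(ns) time. Writing out the final estimate takes time Õ(|W|D²) = Õ(ns). ∎

## 3. General nonnegative products

We reduce the general case to Section 2 in two steps. Splitting indices turns matrices of bounded spectral norm into substochastic ones. Diagonal scaling then relates the norms of the factors to the norm of their product. Both steps use the following observation, in which **1** is the all-ones vector.

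**Proposition 3.1** *Let Z be a symmetric nonnegative m × m matrix with ‖Z‖ ≤ 1/2. Let q = ⌈log₂ m⌉ and z = Σ_{i=0}^q Z^i **1**. Then z ≥ **1**, Zz ≤ z, and ‖z‖² ≤ 4m.*

**Proof:** The first claim is clear, and the third follows from ‖Z^i **1**‖ ≤ 2^{−i}√m. For the second, Zz = z − **1** + Z^{q+1}**1**, and the last vector has norm at most 1. ∎

### 3.1. Two factors of bounded norm

**Proposition 3.2** *Let A and B be nonnegative, with dimensions at most n and with ‖A‖, ‖B‖ ≤ 1.*

*(a) For s ≥ 1, in time Õ(|A| + |B| + ns^{7/6}) we can compute Ĉ with ‖Ĉ − AB‖_F² ≤ n/s and |Ĉ| = Õ(ns^{7/6}).*

*(b) For 0 < η ≤ 1, in time Õ(n²η⁻⁴) we can compute a nonnegative Ĉ with*

$$\|\hat C-AB\|_4\le\eta,\qquad\|\hat C-AB\|_F\le\eta\,(\|A\|_4+\|B\|_4+1).$$

**Proof:** Let S be the symmetric adjacency matrix of the three-layer weighted graph of the product AB. Then ‖S‖ ≤ 2. Apply Proposition 3.1 to S/4 and put y = ⌈z⌉. Since z ≤ y ≤ 2z, we have Sy ≤ 8y and Σ y_v² ≤ 48n.

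Replace each index v by y_v² copies. Define matrices U, V, W, one for each layer, whose column v equals 1/y_v on the copies of v and 0 elsewhere. Pad them with zero rows to a common height O(n). Each has orthonormal columns and at most one nonzero per row. Let

$$A^*=UAV^T/8,\qquad B^*=VBW^T/8 .$$

A row or column of A\* or B\* that belongs to a copy of v has sum at most (Sy)_v/(8y_v) ≤ 1. So both matrices are substochastic. Their Schatten norms are 1/8 of those of A and B, and

$$AB=64\,U^TA^*B^*W .$$

Given an estimate C of A\*B\*, we return Ĉ = 64 UᵀCW. This takes time Õ(|C|) and multiplies the error by at most 64 in every Schatten norm.

We never write out A\* or B\*. Section 2 reads a matrix only after multiplying it by its parameter s′ and rounding down. The matrix ⌊s′A\*⌋ has O(ns′) nonzeros and can be listed in time O(|A| + ns′). Part (a) now follows from Proposition 2.4 with s′ = Õ(s).

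For (b), apply Proposition 2.6 to A\* and B\* with j = 2 and δ = η/192, obtaining A′ and B′. Compute C = A′B′ exactly, in time Õ(n·(√n δ⁻²)²). From

$$C-A^*B^*=(A'-A^*)B^*+A'(B'-B^*)$$

we get ‖C − A\*B\*‖₄ ≤ 3δ and ‖C − A\*B\*‖_F ≤ δ(‖A\*‖₄ + ‖B\*‖₄ + δ). Multiplying by 64 gives (b). ∎

### 3.2. Scaling a chain

Cohen and Lewis normalize a chain by weights propagated backward from the last layer. We use such weights together with weights propagated forward. First delete, in linear time, every index that lies on no path from the first layer to the last. If nothing remains, then P = 0.

**Proposition 3.3** *In time Õ(N + kn) we can compute a number μ ≤ 4‖P‖, nonnegative matrices B_i with |B_i| ≤ |A_i|, and positive vectors w₀, …, w_k such that*

$$P=\mu B_1\cdots B_k,\qquad B_iw_i\le w_{i-1},\qquad B_i^Tw_{i-1}\le w_i .$$

*In particular ‖B_i‖ ≤ 1.*

**Proof:** Multiplying a vector by P or Pᵀ takes O(N + kn) time. Let q = ⌈log₂ 2n⌉ and μ = 2‖(PᵀP)^q **1**‖^{1/(2q)}. The matrix PᵀP has a nonnegative unit eigenvector for its top eigenvalue, and the inner product of this vector with **1** is at least 1. Since also ‖**1**‖ ≤ √n, we have 2‖P‖ ≤ μ ≤ 4‖P‖.

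Proposition 3.1, applied to PᵀP/μ², gives z > 0 with PᵀPz ≤ μ²z. Define

$$g_k=z,\qquad g_{i-1}=A_ig_i,\qquad f_0=g_0,\qquad f_i=A_i^Tf_{i-1}.$$

These vectors are positive, and f_k ≤ μ²g_k. With operations taken entrywise, let w_i = √(f_i g_i) and Δ_i = diag(√(f_i/g_i)). Then

$$\Delta_{i-1}A_i\Delta_i^{-1}w_i=\Delta_{i-1}g_{i-1}=w_{i-1},\qquad\Delta_i^{-1}A_i^T\Delta_{i-1}w_{i-1}=\Delta_i^{-1}f_i=w_i .$$

Set B_i = Δ_{i−1}A_iΔ_i⁻¹ for i < k, and B_k = Δ_{k−1}A_k/μ. The entries of Δ_k are at most μ, so B_k ≤ Δ_{k−1}A_kΔ_k⁻¹ entrywise. The inequalities follow. The factorization holds because Δ₀ is the identity. ∎

### 3.3. Estimation accuracy

**Proof of Theorem 1:** We first prove (2). Apply Proposition 3.3, and let

$$\mathcal K_i=\{X\ge0:\ Xw_i\le w_0,\ X^Tw_0\le w_i\}.$$

Every X ∈ 𝒦_i has ‖X‖ ≤ 1 and satisfies XB_{i+1} ∈ 𝒦_{i+1}. Let δ = √(n/s)/(4k) and X₁ = B₁ ∈ 𝒦₁.

Given X_i ∈ 𝒦_i, use Proposition 3.2(a) with parameter 16k²s to estimate X_iB_{i+1} to within δ in Frobenius norm. We move the estimate into 𝒦_{i+1} by two Euclidean projections.

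1. Project onto {X ≥ 0 : Xw_{i+1} ≤ w₀}. This replaces each row y by the positive part of y − τw_{i+1}, where τ ≥ 0 is the least value that satisfies the constraint for that row. It is found by sorting, and it creates no new nonzeros.
2. Project the columns in the same way onto {X ≥ 0 : Xᵀw₀ ≤ w_{i+1}}. This only decreases entries, so the row constraints still hold.

Call the result X_{i+1}. Both convex sets contain X_iB_{i+1}, so neither projection increases the error. Thus ‖X_{i+1} − X_iB_{i+1}‖_F ≤ δ.

Since ‖B_i‖ ≤ 1, the errors add, and ‖X_k − B₁⋯B_k‖_F ≤ kδ. Hence P̂ = μX_k satisfies (2). The total time is Õ(N + kn(k²s)^{7/6}).

For (1), compute the sums r_u and c_v in linear time. Divide row u of A₁ by √r_u and column v of A_k by √c_v. The new product has entries P_uv/√(r_uc_v). Its spectral norm is at most 1, by the Schur test with the vectors √r and √c. Apply (2) to this product and undo the scaling. ∎

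**Proof of Theorem 2:** Apply Proposition 3.3 and let Y = P/μ, so that 1/4 ≤ ‖Y‖ ≤ 1. Let η be a small constant multiple of ε, and let X₁ = B₁.

Suppose that X_i is nonnegative and ‖X_i − B₁⋯B_i‖₄ ≤ iη/k. Then ‖X_i‖ ≤ 2. Apply Proposition 3.2(b) to X_i/2 and B_{i+1} with accuracy η/(2k), and double the result. This gives a nonnegative X_{i+1} with ‖X_{i+1} − X_iB_{i+1}‖₄ ≤ η/k, so the supposition holds for i+1.

After time Õ(kn²(k/η)⁴) we have X = X_k with ‖X − Y‖₄ ≤ η. We take P̂ = μX.

Finally, apply Proposition 3.2(b) to X/2 and Xᵀ/2 with accuracy η, and multiply the result by 4. We obtain C with

$$\|C-YY^T\|_F\le\|C-XX^T\|_F+\|XX^T-YY^T\|_F\le4\eta(\|X\|_4+1)+\eta(2\|Y\|_4+\eta).$$

Since ‖Y‖₄ ≥ 1/4, the right side is O(η)‖Y‖₄² = O(η)‖YYᵀ‖_F. We take Ŝ = μ²C. ∎

## 4. Real-valued products and cycle counting

Real-valued matrices are handled through the positive and negative contributions of [9]. As with sampling, the error is then relative to the product of the absolute values.

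**Corollary 4.1** *Let A₁, …, A_k be real matrices with product P. Let P_abs be the product of their entrywise absolute values. In the time of Theorem 1 we can compute P̂ with ‖P̂ − P‖_F² ≤ (n/s)‖P_abs‖².*

**Proof:** Write A_i = A_i⁺ − A_i⁻, where A_i⁺ and A_i⁻ are the positive and negative parts. Then

$$\prod_i\begin{pmatrix}A_i^+&A_i^-\\A_i^-&A_i^+\end{pmatrix}=\begin{pmatrix}P^+&P^-\\P^-&P^+\end{pmatrix},$$

where P⁺ − P⁻ = P and P⁺ + P⁻ = P_abs. The spectral norm of this nonnegative product is max{‖P‖, ‖P_abs‖} = ‖P_abs‖. Apply (2) with parameter 4s, and return the difference of the two upper blocks. ∎

Counting 4-cycles exactly is done by matrix multiplication [1]. An approximate count needs neither fast multiplication nor randomness.

**Corollary 4.2** *The number of 4-cycles in a simple n-vertex graph can be approximated within a factor 1 ± ε in deterministic time Õ(n²ε⁻⁴). For fixed j ≥ 2, the number of closed walks of length 2j can be so approximated in time Õ(n²ε^{−2j}).*

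**Proof:** Let A be the adjacency matrix, let d_v be the degrees, and let w = Σ d_v². The number C of 4-cycles satisfies

$$\|A^2\|_F^2=8C+2w-\sum_v d_v .$$

If w ≤ 4n², compute A² exactly in O(n²) time. Otherwise, since the entries of A² sum to w, we have ‖A²‖_F² ≥ w²/n² ≥ 4w. Then 8C ≥ ‖A²‖_F²/2, so it suffices to approximate ‖A²‖_F, which Theorem 2 does.

The number of closed walks of length 2j is ‖A‖_{2j}^{2j}. Scale A to have norm between 1/4 and 1, and form A\* as in Proposition 3.2. Then ‖A\*‖_{2j} = ‖A‖_{2j}/8 ≥ 1/32. Apply Proposition 2.6 to A\*, with δ a small constant multiple of ε. Compute ‖A′‖_{2j} exactly by enumerating the Õ(n²δ^{−2j}) walks of length j in the bipartite graph of A′. ∎

## 5. Discussion

We have shown that the total squared error of random walk sampling can be matched deterministically for every nonnegative product, at an overhead of about s^{1/6} per sample. For two-step walks on regular graphs the overhead is polylogarithmic. For Gram matrices, constant relative Frobenius error is reached in nearly quadratic time.

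The derandomization is incomplete in three respects.

- We do not know whether the exponent 7/6 can be lowered to 1. Our analysis has no slack at κ = x in (10), where the corrections have about s^{1/3} and s^{5/6} nonzeros per row.
- A few entries may be estimated badly, and the algorithm does not identify them.
- The signs are chosen for all rows together, whereas sampling can answer queries one at a time.

We have not implemented the algorithm. Its logarithmic factors are large, and we make no claim that it competes with sampling in practice.
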